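# The Exact Certified Region of Shuffled Smoothing against Word-Level Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal classifier of Text-CRS resists synonym substitution, reordering, insertion and deletion by adding Gaussian noise to the word embeddings and shuffling them. Its certificate is an $\ell_2$ ball, which guarantees only a constant number of arbitrary edits however long the text is. In this paper, we determine the true certified region of the same classifier. We show that the $\ell_2$ distance can be replaced by a Mahalanobis distance between the two bags of noisy words. The resulting condition is sufficient and, for a worst-case base classifier, necessary, up to an additive $O(n^{-1/2+\epsilon})$ for texts of length $n$. This holds for every text and every attack, uniformly in the embedding dimension and vocabulary size, when the vocabulary diameter is bounded relative to the noise. The number of certified edits rises from $O(1)$ to $\Theta(\sqrt n)$. For arbitrary word-wise noise, we also give a radius with explicit constants that is optimal up to a factor depending only on the confidence. Finally, on a task with margin $R$ we certify $\Theta(R)$ edits, while the deletion smoothing of CERT-ED and AdaptDel can certify only $O(R^2/n)$.

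## 1. Introduction

Changing a few words is often enough to mislead a text classifier. Randomized smoothing [2] offers a provable defense: the classifier votes over noisy copies of its input, and a decisive vote certifies a neighborhood of that input. Text-CRS [1] developed this idea for four word-level operations. Its universal result [1, Theorem 3] handles all four with one classifier, which adds Gaussian noise to the embeddings and permutes them at random. Later work certified edit distance through random deletion [3, 4, 5] and treated mixed discrete and continuous perturbations [6].

These results leave three gaps. First, the radius of [1, Theorem 3] is that of unshuffled Gaussian smoothing. The classifier gives up word order, but its embedding radius gains nothing in return. Second, shuffling is known to hide *one* changed record in differential privacy [9–14], whereas a tight certificate must handle *many* changes to a *given* text, and these changes can reinforce or cancel each other. Third, it is not known whether a better analysis could take shuffled smoothing beyond the more recent deletion certificates.

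**Table 1.** Certificates for texts of length $n$ at fixed confidence. In the last column the noise may be tuned to the task of Section 4.

| Method | Noise | Arbitrary edits guaranteed at fixed noise | Radius on a task with margin $R$ |
|---|---|---|---|
| Text-CRS [1] | Gaussian, shuffled | $O(1)$ | $O(R^2/n)$ |
| RS-Del, CERT-ED [3, 4] | Deletion | $O(1)$ | $O(R^2/n)$ |
| AdaptDel [5] | Length-dependent deletion | (noise varies with $n$) | $O(R^2/n)$ |
| This paper | Gaussian, shuffled | $\Theta(\sqrt n)$ | $\Theta(R)$ |

In this paper, we close these gaps without changing the classifier, its training or its sampling procedure. Our starting point is that the law of a shuffled text is almost determined by the first two moments of its word densities. For Gaussian noise, the first moment in turn controls the second. Any attack near the boundary of the certified region is therefore equivalent to a slight tilt of all $n$ words, to which the central limit theorem applies.

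Our contributions are the following.

- We characterize the certified region of the Text-CRS classifier for every text and every attack, up to a vanishing margin (Theorem 1). This is our main result.
- We give an explicit radius for every word-wise noise and every noise level, with a matching attack (Theorem 2).
- We prove a polynomial separation from deletion smoothing, and from all certificates for word-wise noise that ignore the shuffle (Theorem 3).

## 2. Preliminaries

### 2.1 Text Classification and Threat Model

Let $V\subset\mathbb R^d$ be a finite set of word embeddings, including the padding token, and let $D>0$ be its diameter. As in [1], a text is padded or truncated to $w=(w_1,\dots,w_n)\in V^n$, with $n\ge2$. A base classifier $h$, possibly randomized, outputs a label in a finite set $\mathcal Y$.

The adversary may reorder the words freely and may make *edits*. An edit is a substitution, an insertion (which pushes out the last entry), or a deletion (which appends a pad). Each edit changes at most one element of the multiset $\{w_1,\dots,w_n\}$.

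### 2.2 Randomized Smoothing with a Shuffle

A *word-wise noise* assigns a probability density $P_a$, on a common measure space, to each $a\in V$. The Gaussian, staircase and Bernoulli noises of [1] are examples. We write $Pf=\int fP$.

**Definition 1 (Shuffled smoothed classifier).** Draw $z_i\sim P_{w_i}$ independently and permute $z_1,\dots,z_n$ uniformly at random. Let $S_w$ be the density of the result. The smoothed classifier is
$$g(w)=\arg\max_y\ \mathbb P_{z\sim S_w}(h(z)=y).$$

Throughout, $0<p_B<p_A<1$, and we assume
$$\mathbb P_{S_w}(h=y_A)\ge p_A>p_B\ge\max_{y\ne y_A}\mathbb P_{S_w}(h=y).\tag{1}$$
The difference of two class probabilities changes by at most $\|S_w-S_{w'}\|_1$. Hence
$$\|S_w-S_{w'}\|_1<p_A-p_B\quad\Longrightarrow\quad g(w')=y_A.\tag{2}$$

For $P_a=\mathcal N(a,\sigma^2I)$, Definition 1 is the classifier of [1, Theorems 3 and 4]. Let $\Phi$ be the standard normal distribution function, and put
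$$s=D/\sigma,\qquad \mathtt{RAD}=\tfrac12\big(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\big).$$
Text-CRS certifies $w'$ when $\|w'-w\|_2/\sigma<\mathtt{RAD}$ after the rows are aligned. This guarantees $k$ arbitrary edits only for $k<\mathtt{RAD}^2/s^2$.

## 3. Certified Robustness of Shuffled Smoothing

### 3.1 The Exact Certificate for Gaussian Noise

For two texts $w,w'$, write $P_i=P_{w_i}$ and $Q_i=P_{w_i'}$. Let $\bar P$ and $\bar Q$ be the averages of these densities, and let $\Delta=\bar Q-\bar P$.

**Definition 2 (Bag distance).** With the supremum over nonconstant $f\in L^2(\bar P)$, let
$$\mu(w,w')=\sup_f\ \frac{\big|\sum_i(Q_if-P_if)\big|}{\big(\sum_i\operatorname{Var}_{P_i}f\big)^{1/2}}.$$

Thus $\mu$ is the largest number of standard deviations by which the attack moves a pooled feature $\sum_if(z_i)$. It does not depend on the order of either text.

**Theorem 1.** *Fix $s_0>0$, $\epsilon\in(0,\frac12)$, $p_A$ and $p_B$. There are constants $C,n_0$, depending only on these four numbers, such that the following holds for Gaussian noise with $s\le s_0$, all $n\ge n_0$, all $d$ and $V$, and all $w,w'\in V^n$.*

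1. *If $\mu(w,w')<\mathtt{RAD}-Cn^{-1/2+\epsilon}$, then $g(w')=y_A$ for every $h$ satisfying (1).*
2. *If $\mu(w,w')>\mathtt{RAD}+Cn^{-1/2+\epsilon}$ and $p_A+p_B\le1\le p_A+(|\mathcal Y|-1)p_B$, then $g(w')\ne y_A$ for some $h$ satisfying (1).*

*Proof.* See Appendix A.1. ∎

Theorem 1 keeps the hypothesis and the threshold of [1, Theorem 3] and changes only the distance. The extra condition in part 2 says that $p_A$ and $p_B$ can be attained together, as in [2]. Up to the stated margin, no certificate based on (1) can cover more. The next result evaluates $\mu$.

**Proposition 1.** *For Gaussian noise, the following hold.*

1. *Let $v_i=\int P_i\Delta/\bar P$ and $\mathbf M_{ij}=\int P_iP_j/(n\bar P)$. With $+$ denoting the pseudoinverse,*
$$\mu^2=n\int\frac{\Delta^2}{\bar P}+v^\top(I-\mathbf M)^+v\ \le\ e^{s^2}\sum_{l=1}^n\int\frac{\Delta^2}{P_l}.$$
2. *Every attack with $k$ edits has $\mu\le2k\sqrt{(e^{s^2}-1)/n}$. For every $w$ and $k\le n/2$, some $k$ substitutions give $\mu\ge ks/(2\sqrt n)$.*
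3. *If the $2n$ words of $w$ and $w'$ are at pairwise distance $D$, then $\mu^2\le2e^{s^2}(e^{s^2}-e^{s^2/2})$.*

*Proof.* See Appendix A.2. ∎

By part 2, at fixed $s$ and confidence the optimal radius is $\Theta(\sqrt n)$ edits for *every* text. Part 3 shows that the region can extend far beyond any edit ball. For $s=1/2$ it gives $\mu\le0.63$, while $(p_A,p_B)=(0.8,0.2)$ gives $\mathtt{RAD}>0.84$. For large $n$, this attack is certified although it replaces all $n$ words and has $\|w'-w\|_2/\sigma=\sqrt n/2$ under every alignment.

### 3.2 An Explicit Certificate for Arbitrary Noise

The constants in Theorem 1 are not computed, and they deteriorate as $s_0$ grows. We now give a radius with explicit constants and no restriction on the noise, except that the $P_a$ are not all equal. For $\nu\ge0$, with the convention $0/0=0$, define
$$J_k(\delta,\nu)=\int\min\Big\{\frac{k^2\delta^2}{n\nu},\ k|\delta|\Big\},\qquad K=\max\{k>0:\ J_k(P_a-P_c,P_c)\le1\ \text{ for all }a,c\in V\}.$$

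**Theorem 2.** *Consider any word-wise noise and any $n\ge2$.*

1. *If (1) holds, then $g(w')=y_A$ for every $w'$ obtained from $w$ by reordering and fewer than $(p_A-p_B)K/41$ edits.*
2. *Let $p=\max\{p_A,1-p_B\}$ and $k=\lceil(2+2\sqrt{p/(1-p)})K\rceil$. If $k\le n$, there are $w$ and $h$ satisfying (1) for which $k$ substitutions change the prediction.*

*Proof.* See Appendix A.3. ∎

Theorem 2 identifies the worst-case radius as $\Theta(K)$, even when the $P_a$ have different supports. It applies to the Bernoulli classifier of [1], and to the staircase classifier once its input is shuffled. For Gaussian noise we can say more.

**Proposition 2.** *For Gaussian noise, the following hold.*

1. *Under (1), any reordering together with $k$ edits is certified if*
$$k<(p_A-p_B)\sqrt{\frac{n-1}{2e^{s^2}(e^{s^2}-e^{s^2/2})}}.$$
2. *If $s^2=2r\ln n\ge1$ with $r\le1$, then $\frac12n^{\kappa}\le K\le Csn^{\kappa}$ for an absolute constant $C$. Here $\kappa=\frac12-r$ for $r\le\frac14$, and $\kappa=(1-\sqrt r)^2$ otherwise.*

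*Proof.* See Appendix A.4. ∎

For $n=256$, $s=1/2$ and $(p_A,p_B)=(0.8,0.2)$, part 1 guarantees 15 arbitrary edits, where [1, Theorem 3] guarantees 2. Both radii use the same Monte Carlo estimates, so one can report the larger. Part 2 shows that the gain is polynomial in $n$ for every fixed $r<1$, and that its exponent vanishes at $s=\sqrt{2\ln n}$.

## 4. Comparison with Existing Certificates

Any radius can be enlarged by adding noise, so different noises must be compared on a common task. Let $n$ be even, and let $R$ be an integer with $4\sqrt n\le R\le n/4$. The vocabulary has a positive, a negative and a neutral word. The *task texts* use only the first two. They are *balanced* if $n/2$ words are positive, and *polar* if $n/2\pm R$ words are positive. No correct classifier has radius $R$.

Let $p(w)$ be the probability that the base classifier returns the correct label under noise. A method *certifies radius $r\le n$ on the task* if, at every task text $w$, it has a bound $\frac12<\underline p(w)\le p(w)$ with the following property. Every randomized base classifier that gives this label probability at least $\underline p(w)$ at $w$ gives it probability at least $\frac12$ after any $r$ substitutions.

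**Theorem 3.**

1. *With suitable embeddings and $\sigma$, shuffled Gaussian smoothing certifies radius $\lfloor R/12\rfloor$ on the task, with $\underline p=0.95$.*
2. *Independent deletion, at any rate depending only on the length, can certify at most $288R^2/n$, even if $\underline p=p$.*
3. *Unshuffled word-wise noise can certify at most $288(R^2/n)\ln(1/\beta)$ if $\underline p\le1-\beta$, where $0<\beta\le\frac13$.*

*Proof.* See Appendix A.5. ∎

For $R=\Theta(\sqrt n)$, the comparison is $\Theta(\sqrt n)$ against $O(1)$. Part 2 covers RS-Del, CERT-ED and the length-dependent certificates of AdaptDel. Part 3 covers every certificate that remains valid when the base classifier sees the noisy words in order, including that of [1, Theorem 3]. With $N$ samples, the usual confidence bounds have $\beta=\Omega(1/N)$.

## 5. Related Work

**Certified Defenses against Word-Level Attacks.** SAFER [8] certifies synonym substitution. RS-Del [3] and CERT-ED [4] certify edit distance, with a radius of at most $(\ln2)/q$ under majority vote when words are kept with probability $q$. AdaptDel [5] lets $q$ depend on the length. Delattre et al. [6] derive Neyman–Pearson certificates for joint discrete and continuous noise. Schuchardt and Günnemann [7] introduced certificates that exploit invariance of the classifier. For permutations, their orbit-based certificate minimizes the $\ell_2$ distance over alignments. Proposition 1(3) shows that this can exceed the relevant distance by a factor of order $\sqrt n$.

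**Amplification by Shuffling.** The observation that shuffling hides one changed record comes from differential privacy [9, 10, 11]. Lemma 4 adapts the privacy blanket of Balle et al. [10], replacing the pointwise minimum of the densities by a quartile. Takagi and Liew [12] analyze the blanket asymptotically for fixed randomizers, including Gaussian ones. Shvets [13] identifies the constant corresponding to Definition 2 for binary inputs, a fixed finite output alphabet and one changed record. Theorem 1 allows arbitrarily many changes and is uniform in the vocabulary and the dimension.

**Permutation Mixtures and Sparse Detection.** Han and Niles-Weed [14] bound the $\chi^2$ divergence between $S_w$ and $\bar P^{\otimes n}$, and obtain an $O(n^{-1/2})$ total variation bound for one changed coordinate. Through (2), their bound already implies a radius of order $\sqrt n$ at fixed $s$, but it does not determine the certified region. Lemma 1 builds on their use of permanents and complex Gaussian moments. The quantity $K$ is modeled on Klass's $K$-function [15]. The exponent $\kappa$ is the sparse detection boundary of Ingster [16] and Donoho and Jin [17], which corresponds to a text made of one repeated word.

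## 6. Conclusion

We determined the certified region of shuffled Gaussian smoothing up to a vanishing margin, found the worst-case radius for every word-wise noise up to constants, and separated shuffled smoothing from deletion smoothing. The results are theoretical. The gains require long texts and noise that is not too small relative to the embedding diameter, and we have not measured them on trained models. As in [1], the classifier does not see word order.

## References

[1] X. Zhang, H. Hong, Y. Hong, P. Huang, B. Wang, Z. Ba, K. Ren. Text-CRS: A generalized certified robustness framework against textual adversarial attacks. arXiv:2307.16630.

[2] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.

[3] Z. Huang et al. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. arXiv:2302.01757.

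[4] Z. Huang, N. Marchant, O. Ohrimenko, B. Rubinstein. CERT-ED: Certifiably robust text classification for edit distance. arXiv:2408.00728.

[5] Z. Huang, N. Marchant, O. Ohrimenko, B. Rubinstein. AdaptDel: Adaptable deletion rate randomized smoothing for certified robustness. arXiv:2511.09316.

[6] B. Delattre et al. Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. arXiv:2605.12876.

[7] J. Schuchardt, S. Günnemann. Invariance-aware randomized smoothing certificates. arXiv:2211.14207.

[8] M. Ye, C. Gong, Q. Liu. SAFER: A structure-free approach for certified robustness to adversarial word substitutions. ACL 2020.

[9] Ú. Erlingsson et al. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.

[10] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[11] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS 2021.

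[12] S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.

[13] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

[14] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[15] M. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. Ann. Probab., 1980.

[16] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist., 1997.

[17] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist., 2004.

[18] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

## Appendix A. Proofs

Let $u\circ v$ be the average of $u\otimes v$ over all permutations of its coordinates. This product is bilinear, commutative and associative, and $\|u\circ v\|_1\le\|u\|_1\|v\|_1$. In this notation, $S_w=P_1\circ\dots\circ P_n$. We also write $\|\delta\|_\nu^2=\int\delta^2/\nu$.

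### A.1 Proof for Theorem 1

We first show that two moments almost determine a shuffled law.

**Lemma 1.** *Let $\Pi$ be a probability measure. For $i\le n$, let $\psi_i,\psi_i'\in L^2(\Pi)$ be real functions with mean zero and norm at most $b_0$, such that $\sum_i\psi_i=\sum_i\psi_i'=0$. Suppose that $A=\frac1n\sum_i\psi_i\otimes\psi_i$ and $A'=\frac1n\sum_i\psi_i'\otimes\psi_i'$ have operator norm at most $\lambda<1$. Put $\Psi=(1+\psi_1)\circ\dots\circ(1+\psi_n)$, and define $\Psi'$ likewise. Then*
$$\|\Psi-\Psi'\|_{L^2(\Pi^{\otimes n})}\le C(b_0,\lambda)\big(\|A-A'\|_{\rm HS}+n^{-1/2}\big).$$

*Proof.* Identify the span of these functions isometrically with $\mathbb R^m$. Let $\xi\in\mathbb C^m$ and $\zeta\in\mathbb C$ be independent standard complex Gaussians, and put $X_i=\psi_i^\top\xi$ and $X_i'=\psi_i'^\top\xi$.

Wick's formula [18] states that $\mathbb E\prod_iY_i\prod_j\overline{Y_j'}=\operatorname{perm}(\mathbb EY_i\overline{Y_j'})$ for jointly circular Gaussian variables. Also $\langle\Psi,\Psi'\rangle=\operatorname{perm}(1+\langle\psi_i,\psi_j'\rangle)/n!$, and similarly for the two norms. Therefore
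$$\|\Psi-\Psi'\|^2=\frac1{n!}\mathbb E\Big|\prod_i(\zeta+X_i)-\prod_i(\zeta+X_i')\Big|^2=\tilde{\mathbb E}|F-F'|^2.$$
Here $F=\prod_i(1+X_i/\zeta)$, $F'$ is defined likewise, and $\tilde{\mathbb E}$ reweights $\zeta$ so that $U=|\zeta|^2$ has density $u^ne^{-u}/n!$.

Let $W=\frac1n\sum_i|X_i|^2$. Since $\sum_iX_i=0$, the AM–GM inequality gives
$$|F|^2\le(1+W/U)^n.$$
Choose $\theta\in(0,1]$ with $(1+\theta)^2\lambda<1$. The eigenvalues $\lambda_j$ of $A$ sum to at most $b_0^2$, so
$$\mathbb Ee^{(1+\theta)^2W}=\prod_j\big(1-(1+\theta)^2\lambda_j\big)^{-1}\le C.$$
The same bounds hold for $F'$. Define $c>0$ by $1/(1+\theta)=1-2c$. We split the expectation into three events.

*First, suppose $U<(1-2c)n$.* Given $W$, the contribution of $|F|^2$ is at most
$$\int_0^{(1-2c)n}\frac{(u+W)^ne^{-u}}{n!}\,du\le e^W\,\tilde{\mathbb P}\big(U\le W+(1-2c)n\mid W\big)\le e^W\Big(\frac Cn+\mathbf 1_{W>cn}\Big),$$
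by Chebyshev's inequality for $U$. Since $\mathbf 1_{W>cn}\le W/(cn)$, this has expectation $O(1/n)$.

On the remaining event, $|F|^2\le e^{(1+\theta)W}$. Thus $|F|^2$ and $|F'|^2$, restricted to that event, are bounded in $L^{1+\theta}$.

*Second, suppose $U\ge(1-2c)n$ and some $|X_i|$ or $|X_i'|$ exceeds $\sqrt n/4$.* This has probability at most $2ne^{-n/(16b_0^2)}$. By Hölder's inequality it contributes $O(1/n)$.

*Third, suppose neither case occurs.* Then $U\ge n/2$, and all $|X_i/\zeta|$ and $|X_i'/\zeta|$ are at most $\frac12$. Expand the logarithms to second order and use $|e^l-e^{l'}|\le\max\{|e^l|,|e^{l'}|\}\,|l-l'|$. The linear terms sum to zero, so
$$|F-F'|\le\max\{|F|,|F'|\}\Big(|\xi^\top(A-A')\xi|+Cn^{-3/2}\sum_i(|X_i|^3+|X_i'|^3)\Big).$$
In a real eigenbasis, $\xi^\top(A-A')\xi=\sum_j\beta_j\xi_j^2$ is a sum of independent centered variables, with $\sum_j\beta_j^2=\|A-A'\|_{\rm HS}^2$. For $t\ge2$, the Marcinkiewicz–Zygmund inequality bounds its $L^t$ norm by $C_t\|A-A'\|_{\rm HS}$. The cubic term has $L^t$ norm at most $C_tn^{-1/2}$. Hölder's inequality completes the proof. ∎

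Now rescale and translate so that $\sigma=1$ and $0\in V$. All words then have norm at most $s_0$. Write $u=O_*(x)$ if $\|u\|_{L^t(P_0)}\le C_tx$ for every finite $t$, with $C_t$ depending only on $t,s_0,\epsilon$. For functions of two variables, use $P_0\otimes P_0$.

Any ratio of two mixtures of word densities is $O_*(1)$, because Jensen's inequality reduces this to the moments of the lognormal variables $P_a/P_c$. By Hölder's inequality, an $O_*(x)$ bound is preserved under multiplication by such a ratio. It also gives the corresponding moment bounds under every mixture of word densities.

Next, we show that the first moment controls the second. Let $\Delta_2=\frac1n\sum_i(Q_i\otimes Q_i-P_i\otimes P_i)$.

**Lemma 2.** *Both $\Delta/P_0$ and $\Delta_2/(P_0\otimes P_0)$ are $O_*\big(\|\Delta\|_1^{1-2\epsilon/3}\big)$.*

*Proof.* Let $\nu$ be the empirical measure of $w'$ minus that of $w$. Put $L_a=P_a/P_0$ and $u=\Delta/P_0=\int L_a\,d\nu(a)$. We use the standard moment expansion
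$$G(t)=\iint e^{t\langle a,a'\rangle}\,d\nu(a)\,d\nu(a')=\sum_{j\ge0}\frac{t^j}{j!}\Big\|\int a^{\otimes j}d\nu\Big\|^2.$$
With norms taken under $P_0$, we have $G(1)=\|u\|_2^2$. Also $G(t)\le4e^{ts_0^2}$ for $t>0$. For $\theta\in(0,1)$, Hölder's inequality for the series gives
$$G(t)\le G(1)^{1-\theta}G(t^{1/\theta})^\theta\le C_{t,\theta}\|u\|_2^{2-2\theta}.\tag{3}$$

The Ornstein–Uhlenbeck operator satisfies $T_\rho L_a=L_{\rho a}$. Nelson's hypercontractive inequality [18] states that $\|T_\rho v\|_t\le\|v\|_2$ for $t\ge2$ and $\rho=(t-1)^{-1/2}$, in every dimension. Applied to $v=\int L_{a/\rho}\,d\nu$, it gives $\|u\|_t^2\le G(t-1)$. Applied in the same way to the points $(a,a)\in\mathbb R^{2d}$, it gives $\|\Delta_2/(P_0\otimes P_0)\|_t^2\le G(2t-2)$.

Finally, Hölder's inequality and (3) yield
$$\|u\|_2^3\le\|u\|_1\|u\|_4^2\le C\|\Delta\|_1\|u\|_2^{2-2\theta}.$$
Thus $\|u\|_2\le C\|\Delta\|_1^{1/(1+2\theta)}$. Substitute this in (3), and choose $\theta$ with $(1-\theta)/(1+2\theta)=1-2\epsilon/3$. ∎

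We now prove Theorem 1. Put $\eta=n^{-1/2+\epsilon}$, $B=(e^{s^2}-1)^{1/2}$ and $\mu=\mu(w,w')$.

**Step 1: The optimal feature.** For each word $a$, Cauchy–Schwarz gives $|P_af-P_if|\le B(\operatorname{Var}_{P_i}f)^{1/2}$. Averaging over $i$,
$$|P_af-\bar Pf|^2\le\frac{B^2}n\sum_i\operatorname{Var}_{P_i}f.\tag{4}$$
The law of total variance then implies
$$\operatorname{Var}_{\bar P}f\le\frac{e^{s^2}}n\sum_i\operatorname{Var}_{P_i}f,\qquad\frac1n\sum_i(P_if-\bar Pf)^2\le(1-e^{-s^2})\operatorname{Var}_{\bar P}f.\tag{5}$$
These inequalities hold for every text, so they also hold for $w'$.

By (5), $\sum_i\operatorname{Cov}_{P_i}$ is an equivalent inner product on the mean-zero functions in $L^2(\bar P)$. The Riesz theorem gives $f$ with $\bar Pf=0$ and $\sum_i\operatorname{Cov}_{P_i}(f,\varphi)=n\int\varphi\Delta$ for all $\varphi\in L^2(\bar P)$. With $f_i=f-P_if$, it follows that
$$\mu^2=\sum_iP_if_i^2=n\int f\Delta,\qquad\sum_if_iP_i=n\Delta,\qquad f=\frac\Delta{\bar P}+\sum_i\frac{(P_if)P_i}{n\bar P}.\tag{6}$$

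Inequality (4) gives $|P_af|\le B\mu/\sqrt n$ for every word $a$. Since $\mu^2=\sum_iQ_if$, we get $\mu\le B\sqrt n$. Using $\operatorname{sign}\Delta$ in Definition 2 gives $\|\Delta\|_1\le\mu/\sqrt n$. Put $x=(\mu/\sqrt n)^{1-2\epsilon/3}$. Lemma 2 and (6) show that
$$\Delta/P_0,\quad\Delta_2/(P_0\otimes P_0),\quad f,\quad f_i\quad\text{are all }O_*(x).\tag{7}$$

**Step 2: The law of the pooled feature.** Let $T=\sum_if(z_i)=\sum_if_i(z_i)$, a symmetric function of $z$. Under $w$ it has mean $0$ and variance $\mu^2$. Under $w'$ it has mean $\mu^2$ and variance
$$\mu^2+n\int f^2\Delta-n\iint(f\otimes f)\Delta_2=\mu^2+O(nx^3).$$
Since $nx^3=\mu^2(\mu/\sqrt n)^{1-2\epsilon}$, this variance is at most $C\mu^2$. By Chebyshev's inequality, there is a constant $\mu_1>\mathtt{RAD}$ such that
$$\mu>\mu_1\quad\Longrightarrow\quad\mathbb P_{S_{w'}}\big(T>\mu/\sqrt{p_B}\big)>\tfrac12.\tag{8}$$

Fix $\mu_0\in(0,\mathtt{RAD})$ with $(e^{\mu_0^2}-1)^{1/2}\le(p_A-p_B)/2$. For $\mu\le\mu_1$, the quantities $x$, $\sqrt nx^2$ and $nx^3$ are all $O(\eta)$. Under either text, the third absolute central moments of the terms of $T$ sum to $O(nx^3)$. Thus, for $\mu_0\le\mu\le\mu_1$ and large $n$, the Berry–Esseen theorem gives, uniformly in $t$,
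$$\mathbb P_{S_w}(T\le\mu t)=\Phi(t)+O(\eta),\qquad\mathbb P_{S_{w'}}(T\le\mu t)=\Phi(t-\mu)+O(\eta).\tag{9}$$

**Step 3: Spreading the attack over all words.** Suppose $\mu\le\mu_1$. The signed densities $\tilde Q_i=(1+f_i)P_i$ have integral one, and by (6) their average is $\bar Q$. We apply Lemma 1 with
$$\Pi=\bar Q,\qquad\psi_i=Q_i/\bar Q-1,\qquad\psi_i'=\tilde Q_i/\bar Q-1.$$
These functions have bounded norms. The kernel of $A-A'$ is
$$\frac{\Delta_2+\frac1n\sum_i(P_i\otimes P_i-\tilde Q_i\otimes\tilde Q_i)}{\bar Q\otimes\bar Q},$$
which is $O_*(x)$ by (7). Hence $\|A-A'\|_{\rm HS}=O(\eta)$. By (5) for $w'$, $\|A\|_{\rm op}\le1-e^{-s_0^2}$. So $\|A'\|_{\rm op}\le1-\frac12e^{-s_0^2}$ for large $n$. The lemma yields
$$\|S_{w'}-\tilde Q_1\circ\dots\circ\tilde Q_n\|_1=O(\eta).\tag{10}$$

**Step 4: Sufficiency.** Here $\mu<\mathtt{RAD}<\mu_1$. Let $\mathbb E$ refer to independent $z_i\sim P_i$, and put $L=\prod_i(1+f_i(z_i))$. Then $\mathbb EL=1$ and $\mathbb EL^2\le e^{\mu^2}$.

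If $\mu\le\mu_0$, then (10) gives $\|S_{w'}-S_w\|_1\le\mathbb E|L-1|+O(\eta)<p_A-p_B$ for large $n$, and (2) applies. So assume $\mu>\mu_0$.

On the event $\Omega=\{\max_i|f_i(z_i)|\le\frac12\}$,
$$\Big|\ln L-T+\frac{\mu^2}2\Big|\le\frac12\Big|\sum_if_i(z_i)^2-\mu^2\Big|+\sum_i|f_i(z_i)|^3.$$
The right side has expectation $O(\sqrt nx^2+nx^3)=O(\eta)$. Also $\mathbb P(\Omega^c)=O(nx^6)$, so Cauchy–Schwarz gives $\mathbb E[(1+|L|)\mathbf 1_{\Omega^c}]=O(\eta)$.

Fix $p\in\{p_A,1-p_B\}$, and let $\tau=\exp(\mu\Phi^{-1}(p)-\mu^2/2)$, which is bounded. The function $t\mapsto(\tau-e^t)_+$ is $\tau$-Lipschitz, monotone and bounded by $\tau$. The preceding estimates and (9) therefore give, for $Z\sim\mathcal N(0,1)$,
$$\mathbb E(\tau-L)_+=\mathbb E(\tau-e^{T-\mu^2/2})_++O(\eta)=\mathbb E(\tau-e^{\mu Z-\mu^2/2})_++O(\eta).$$

Let $\varphi$ take values in $[0,1]$ and satisfy $S_w\varphi\ge p$. We may assume that $\varphi$ is symmetric, since $S_w$ and $S_{w'}$ are. Using (10) and $L\varphi\ge\tau\varphi-(\tau-L)_+$, we obtain
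$$S_{w'}\varphi\ge\tau p-\mathbb E(\tau-e^{\mu Z-\mu^2/2})_+-O(\eta)=\Phi(\Phi^{-1}(p)-\mu)-O(\eta).$$

Apply this to $\varphi(z)=\mathbb P(h(z)=y_A)$ and, for $y\ne y_A$, to $\varphi(z)=\mathbb P(h(z)\ne y)$. At $w'$, the label $y_A$ leads $y$ by at least $\Gamma(\mu)-O(\eta)$, where
$$\Gamma(\mu)=\Phi(\Phi^{-1}(p_A)-\mu)-\Phi(\Phi^{-1}(p_B)+\mu).$$
We have $\Gamma(\mathtt{RAD})=0$, and $\Gamma'$ is bounded above by a negative constant on $[0,\mu_1]$. Part 1 follows.

**Step 5: Necessity.** Under $w$, assign $y_A$ to the lowest $p_A$-fraction of the values of $T$ and another label $y_B$ to the highest $p_B$-fraction, breaking ties at random. Divide the rest equally among the remaining labels. By the assumption on $p_A$ and $p_B$, this $h$ satisfies (1).

If $\mu\le\mu_1$, then (9) places the two thresholds for $T/\mu$ within $O(\eta)$ of $\Phi^{-1}(p_A)$ and $-\Phi^{-1}(p_B)$. By (9) again, the lead of $y_A$ over $y_B$ at $w'$ is $\Gamma(\mu)+O(\eta)$. This is negative when $\mu>\mathtt{RAD}+C\eta$.

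If $\mu>\mu_1$, then Chebyshev's inequality shows that the upper threshold for $T$ is at most $\mu/\sqrt{p_B}$. By (8), $g(w')=y_B$. ∎

### A.2 Proof for Proposition 1

Step 1 above holds for every $n$, and we keep its notation.

1. Let $\beta_i=P_if$. By (6), $(I-\mathbf M)\beta=v$ and $\mu^2=n\int\Delta^2/\bar P+v^\top\beta$. The matrix $\mathbf M$ is symmetric and stochastic with positive entries, so the kernel of $I-\mathbf M$ consists of the constant vectors. Since $\sum_i\beta_i=0$, we get $\beta=(I-\mathbf M)^+v$. Next, (5) and Cauchy–Schwarz give $\mu^2=n\int f\Delta\le\sqrt n\,e^{s^2/2}\mu\|\Delta\|_{\bar P}$. Convexity gives $n/\bar P\le\sum_l1/P_l$, which proves the inequality.

2. After the texts are aligned, $\mu^2=\sum_i(Q_if-P_if)$ has at most $k$ nonzero terms, each at most $2B\mu/\sqrt n$. For the lower bound, project onto the line through two words at distance $D$. At least $n/2$ words of $w$ project at distance at least $D/2$ from one of the two. Replace $k$ of them by that word, and use the projection as the feature in Definition 2.

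3. We have $\int P_aP_{a'}/P_l=e^{\langle a-w_l,\,a'-w_l\rangle}$. This equals $1$ if $a$ or $a'$ is $w_l$. Otherwise it equals $e^{s^2}$ for $a=a'$ and $e^{s^2/2}$ for $a\ne a'$. Summing with signs,
$$n^2\int\Delta^2/P_l=(2n-1)(e^{s^2}-e^{s^2/2})+e^{s^2/2}-1\le2n(e^{s^2}-e^{s^2/2}).$$
Now apply part 1. ∎

### A.3 Proof for Theorem 2

We first show how a change can be moved into the positions of other words.

**Lemma 3.** *Let $\Pi,\nu_1,\dots,\nu_m$ be probability densities, and let $\int\delta_j=0$ for each $j$. Then*
$$\Big\|\Big(\sum_j\delta_j\Big)\circ\nu_1\circ\dots\circ\nu_m\Big\|_1^2\le\sum_j\|\nu_j\|_\Pi^2\,\|\delta_j\|_{\nu_j}^2.$$

*Proof.* The function on the left is the symmetrization of $\sum_j\nu_j(z_0)\delta_j(z_j)\prod_{l\ne j}\nu_l(z_l)$. Relative to $\Pi\otimes\nu_1\otimes\dots\otimes\nu_m$, the $j$th term has density $(\nu_j/\Pi)(z_0)\,(\delta_j/\nu_j)(z_j)$. These densities are orthogonal because $\int\delta_j=0$. Bound the $L^1$ norm of their sum by its $L^2$ norm. ∎

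**Lemma 4 (Quartile blanket).** *Let $P_1,\dots,P_m$ be probability densities, and let $b\ge0$. Suppose that, for each $z$, $P_j(z)\ge b(z)$ holds for at least $3m/4$ indices $j$. If $\int\delta=0$, then*
$$\|\delta\circ P_1\circ\dots\circ P_m\|_1\le6\|\delta\|_b/\sqrt m.$$

*Proof.* Let $\gamma=\int b$, which is at most $4/3$. We may assume $\gamma>0$ and $\|\delta\|_b<\infty$. Put
$$\Pi=b/\gamma,\qquad E_j=\{P_j\ge b\},\qquad u_j=\int_{E_j}b,\qquad\nu_j=b\mathbf 1_{E_j}/u_j\quad(\text{if }u_j>0).$$
Then $P_j$ is a mixture that gives weight $u_j$ to $\nu_j$. Let the random set $I$ contain each $j$ independently with probability $u_j$. Expanding the mixtures shows that it suffices to bound the expected $L^1$ norm of the $\circ$-product of $\delta$ with the $\nu_j$, $j\in I$.

Let $N(z,z')=\#\{j\in I:z,z'\in E_j\}$. We have $\sum_ju_j\ge3m\gamma/4$ and $u_j\le\gamma$. At most $m/2$ of the sets $E_j$ miss $z$ or $z'$. Hence $\mathbb EN\ge\Lambda:=m\gamma/4$, and $\mathbb Et^N\le e^{-\Lambda(1-t)}$ for $t\in[0,1]$. It follows that
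$$\mathbb P(N=0)\le e^{-\Lambda},\qquad\mathbb E\frac{\mathbf 1_{N>0}}N\le\mathbb E\frac2{N+1}=2\int_0^1\mathbb Et^N\,dt\le\frac2\Lambda.$$

Put $F(z,z')=(\delta/b)(z)-(\delta/b)(z')$. Then $\delta(z)=b(z)\int F(z,z')\Pi(z')\,dz'$ and $\iint F^2\,\Pi\otimes\Pi=2\|\delta\|_b^2/\gamma$. For $j\in I$, define
$$\delta_j(z)=b(z)\int F(z,z')\frac{\mathbf 1_{z,z'\in E_j}}{N(z,z')}\,\Pi(z')\,dz'.$$
Define $\delta_0$ in the same way with the weight $\mathbf 1_{N=0}$. Then $\delta=\delta_0+\sum_{j\in I}\delta_j$. For $j\in I$, the function $\delta_j$ vanishes off $E_j$, and it has integral zero because $F$ is antisymmetric.

We have $\|\nu_j\|_\Pi^2=\gamma/u_j$ and $\|\delta_j\|_{\nu_j}^2=u_j\|\delta_j\|_b^2$. By Jensen's inequality, the bound in Lemma 3 is therefore
$$\gamma\sum_{j\in I}\|\delta_j\|_b^2\le\gamma^2\iint F^2\frac{\mathbf 1_{N>0}}N\,\Pi\otimes\Pi.$$
Its expectation is at most $16\|\delta\|_b^2/m$, so these terms contribute at most $4\|\delta\|_b/\sqrt m$. Finally,
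$$\mathbb E\|\delta_0\|_1\le\sqrt{2\gamma}\,e^{-\Lambda}\|\delta\|_b=\sqrt{8\Lambda}\,e^{-\Lambda}\|\delta\|_b/\sqrt m\le2\|\delta\|_b/\sqrt m.\qquad∎$$

**Proof of part 1.** Consider one edit, from $a$ to $a'$. Let $\delta=P_a-P_{a'}$, and let $P_1,\dots,P_m$ be the densities of the other $m=n-1\ge n/2$ words.

The square root of the integrand of $J_K$ is concave and increasing in $|\delta|$, and hence subadditive. Writing $\delta=(P_a-P_j)-(P_{a'}-P_j)$ gives $J_K(\delta,P_j)\le4$.

Let $b(z)$ be the $\lceil m/4\rceil$-th smallest of the values $P_j(z)$. Then Lemma 4 applies. At every $z$, at least $m/4$ indices satisfy $P_j(z)\le b(z)$. The integrand of $J_K(\delta,\nu)$ is nonincreasing in $\nu$, so
$$J_K(\delta,b)\le\frac4m\sum_jJ_K(\delta,P_j)\le16.$$

Let $E=\{K|\delta|\le nb\}$, $X=K^2\int_E\delta^2/(nb)$ and $Y=K\int_{E^c}|\delta|$. Thus $X+Y\le16$. Set $\delta'=\delta\mathbf 1_E-b\int_E\delta/\int b$, or $\delta'=0$ if $\int b=0$. Then
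$$\int\delta'=0,\qquad\|\delta'\|_b^2\le nX/K^2,\qquad\|\delta-\delta'\|_1\le2Y/K.$$
By Lemma 4, the edit changes the shuffled density in $L^1$ by at most
$$\frac{6\sqrt{2X}+2Y}K\le\frac{9+2X+2Y}K\le\frac{41}K.$$
Reordering does not change the density. The triangle inequality and (2) finish the proof.

**Proof of part 2.** Since $V$ is finite and $J_k$ is continuous in $k$, some $\delta=P_a-P_c$ has $J_K(\delta,P_c)=1$. Let
$$f=\operatorname{sign}(\delta)\min\{1,K|\delta|/(nP_c)\}.$$
Then $\int f\delta=1/K$, $nP_cf^2\le K\int f\delta=1$, and $P_af^2\le P_cf^2+1/K$.

Take $w=(c,\dots,c)$, and obtain $w'$ by replacing $k$ words with $a$. Put $\omega=k/K$ and $T=\sum_i(f(z_i)-P_cf)$. Under $w$, $T$ has mean $0$ and variance at most $1$. Under $w'$, it has mean $\omega$ and variance at most $1+\omega$.

Let $h$ output $y_A$ when $T<t:=\sqrt{p/(1-p)}$, and a fixed other label otherwise. Cantelli's inequality gives $\mathbb P_{S_w}(h=y_A)\ge p$, so (1) holds. Since $\omega-t\ge1+\omega/2>\sqrt{1+\omega}$, the same inequality gives $\mathbb P_{S_{w'}}(h=y_A)<\frac12$. ∎

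### A.4 Proof for Proposition 2

1. Take $\sigma=1$ and $\Theta=e^{s^2/2}$. For words $a,a',c$, put $X=e^{\|a-c\|^2/2}$ and $Y=e^{\|a'-c\|^2/2}$. Then
$$\|P_a-P_{a'}\|_{P_c}^2=X^2+Y^2-2XYe^{-\|a-a'\|^2/2}\le X^2+Y^2-2XY/\Theta.$$
The last expression is convex on $[1,\Theta]^2$, and its largest value at a vertex is $2(\Theta^2-\Theta)$. Apply Lemma 3 to the other $n-1$ words, with $\Pi=P_a$ and $\delta_j=(P_a-P_{a'})/(n-1)$. Since $\|P_c\|_{P_a}^2\le\Theta^2$, one edit changes the shuffled density in $L^1$ by at most $\big(2\Theta^2(\Theta^2-\Theta)/(n-1)\big)^{1/2}$. Now use the triangle inequality and (2).

2. Let $\phi(u)=\min\{u^2,|u|\}$, and let $L=P_a/P_c$ under $P_c$. Then $J_k(P_a-P_c,P_c)=n\,\mathbb E\phi(k(L-1)/n)$. Put $\alpha=\min\{2,r^{-1/2}\}\in[1,2]$. We have $\phi(u)\le|u|^\alpha$ and $\mathbb E|L-1|^\alpha\le1+\mathbb EL^\alpha\le2n^{\alpha(\alpha-1)r}$. Hence $J_k\le2(k/n^\kappa)^\alpha$, and $K\ge n^\kappa/2$.

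   For a pair at distance $D$, write $L=e^{sZ-s^2/2}$ with $Z$ standard normal. The event $Z>\alpha s$ has probability at least $c_0n^{-\alpha^2r}/s$, where $c_0>0$ is absolute. On this event, $L-1\ge n^{(2\alpha-1)r}/3$. Put $M=n^{(1-\alpha^2r)/2}\ge1$, and note that $n^{\kappa+(2\alpha-1)r-1}=1/M$. For $k=tn^\kappa$ with $t\ge3$,
$$J_k\ge(c_0/s)M^2\phi\big(t/(3M)\big)\ge c_0t/(3s).$$
Thus $K\le Csn^\kappa$. ∎

### A.5 Proof for Theorem 3

**Part 1.** Embed the positive and negative words at $\pm D/2\in\mathbb R$, and the neutral word and the pad at $0$. Choose $s=4\sqrt n/R\le1$. The sum of the noisy words has mean $0$ or $\pm DR$ and standard deviation $DR/4$. Output "polar" when its absolute value exceeds $DR/2$. This is correct with probability at least $2\Phi(2)-1>0.95$.

The constraints on $R$ imply $n\ge256$. Since $e^{s^2/2}-1\le0.65s^2$, the one-edit bound of Appendix A.4 is at most $2.5s/\sqrt n=10/R$. As $10/12<0.9$, (2) proves the claim.

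**Parts 2 and 3.** Let $P_+$ and $P_-$ be the densities of the positive and negative words, and let $H=1-\int\sqrt{P_+P_-}$. Deletion with retention probability $q$ is a post-processing of word-wise masking, for which $H=q$. Let $\gamma=\min_wp(w)-\frac12>0$, where $w$ ranges over the task texts.

**Claim.** *If $H\le\frac14$, then $\gamma\le48HR^2/n$.*

*Proof.* Put $M=(P_++P_-)/2$, $\delta=(P_+-P_-)/2$ and $\chi=\|\delta\|_M^2$. Then $\chi\le2H\le\frac12$ and $P_+\circ P_-=M\circ M-\delta\circ\delta$. Below, powers of densities refer to $\circ$.

The functions $\delta^j\circ M^{l-j}$, $0\le j\le l$, are orthogonal for the norm $\|\cdot\|_{M^{\otimes l}}$, with squared norms $\chi^j/\binom lj$. Let $u=\lfloor n/8\rfloor$. Since $\binom{2u}{2i}\ge\binom ui^2$,
$$\|\delta\circ(P_+\circ P_-)^u\|_1^2\le\sum_{i=0}^u\frac{\binom ui^2\chi^{2i+1}}{\binom{2u+1}{2i+1}}\le\sum_{i\ge0}\frac{(2i+1)\chi^{2i+1}}{2u+1}\le\frac{3\chi}{2u+1}\le\frac{48H}n.$$

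Let $F(t)$ be the probability of "polar", averaged over all texts with $t$ positive and $n-t$ negative words. The second difference $F(t+1)-2F(t)+F(t-1)$ is the integral of a $[0,1]$-valued function against
$$4\,\delta\circ\delta\circ P_+^{t-1}\circ P_-^{n-t-1}.$$
For $|t-n/2|<R$, both exponents are at least $2u$. This product then contains two factors $\delta\circ(P_+\circ P_-)^u$, so the second difference is at most $192H/n$. Sum with weights $R-|t-n/2|$, which total $R^2$, to obtain
$$4\gamma\le F(n/2+R)-2F(n/2)+F(n/2-R)\le192HR^2/n.\qquad∎$$

Take a task text $w$ with $p(w)=\frac12+\gamma$, and suppose that radius $r$ is certified. We choose $w'$ and an event $E$ as follows, writing $\mathbb P$ and $\mathbb P'$ for the noise laws at $w$ and $w'$.

- For word-wise noise, flip the signs of $r$ words. Let $E$ be the event that the density at $w$ is at least the density at $w'$.
- For deletion, replace $r$ words by the neutral word. Let $E$ be the event that no neutral word is seen.

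In both cases,
$$\mathbb P(E^c)+\mathbb P'(E)\le(1-H)^r\le e^{-rH}.\tag{11}$$

First, consider the base classifier that returns the label of $w$ exactly on $E$. For word-wise noise, it would violate the certificate if $e^{-rH}<\beta$. For deletion, $\mathbb P(E)=1$, so it would violate the certificate if $e^{-rH}<\frac12$. Hence $rH\le\ell$, where $\ell=\ln(1/\beta)\ge1$ in part 3 and $\ell=1$ in part 2.

If $H>\frac14$, this gives $r\le4\ell$. If $H\le\frac14$ and $\gamma>\frac16$, the Claim gives $1/H\le288R^2/n$. In either case $r\le288\ell R^2/n$.

It remains to treat $H\le\frac14$ and $\gamma\le\frac16$. Consider the base classifier that returns the label of $w$ with probability
$$\tfrac12+\gamma+\tfrac13\big(\mathbf 1_E-\mathbb P(E)\big)\in[0,1].$$
It gives that label probability $p(w)$ at $w$. By (11), it gives it probability at most $\frac12+\gamma-\frac13(1-e^{-rH})$ at $w'$. The certificate thus forces $1-e^{-rH}\le3\gamma\le\frac12$, and so $rH\le6\gamma$. The Claim implies $H>0$ and $r\le288R^2/n$. ∎
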